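\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\C{{\mathbb{C}}}
\def\N{{\mathbb{N}}}
\def\Q{{\mathbb{Q}}}
\def\z{{\mathbf{z}}}
\def\x{{\mathbf{x}}}
\def\a{{\boldsymbol{\alpha}}}
\def\b{{\boldsymbol{\beta}}}
\def\g{{\boldsymbol{\gamma}}}
\def\la{{\boldsymbol{\lambda}}}
\def\ii{{\mathbf{i}}}
\def\PP{{\mathcal{P}}}
\def\JJ{{\mathcal{J}}}
\def\A{{\mathcal{A}}}
\def\Id{{\mathrm{Id}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}

\begin{document}

\title[Limits of the Complex Moment-HSOS Hierarchy]{Limits of the Complex Moment-HSOS Hierarchy without Sphere Constraints}
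\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study the limit of the complex moment-Hermitian sum of squares (moment-HSOS) hierarchy when no sphere constraint is imposed. For rational data with a ball constraint, we prove that the possible limits are exactly the left computably enumerable real numbers. In particular the limit can be uncomputable, and it is undecidable whether it equals the optimum, even among problems that the real hierarchy solves at order two. For the AC optimal power flow problem, we show that convergence is instead governed by a rank condition on the admittance matrix. If the condition holds, the complex hierarchy is as strong as the real one up to a linear change of relaxation order. If it fails, then under a regularity assumption some convex quadratic generation cost leaves a gap in the limit. We also derive consequences for the sparsity-adapted hierarchies.
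\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with semidefinite relaxations of the complex polynomial optimization problem (CPOP)
\begin{equation}\label{cpop}
(\textrm{Q}):\quad f_{\min}\coloneqq
\begin{cases}
\inf_{\z\in\C^n} &f(\z,\bar{\z})\\
\textrm{s.t.}&g_j(\z,\bar{\z})\ge0,\quad j=1,\ldots,m,
\end{cases}
\end{equation}
where $f,g_1,\ldots,g_m$ are real-valued polynomials in $\z=(z_1,\ldots,z_n)$ and $\bar\z$. An equation is imposed through two opposite inequalities on each of its real and imaginary parts. The best known large-scale example is the AC optimal power flow (AC-OPF) problem.

Two hierarchies of lower bounds are available for \eqref{cpop}. The ``real hierarchy'' of Lasserre \cite{Las01} uses all sums of squares in the $2n$ real coordinates. By Putinar's theorem \cite{Put93}, it converges to $f_{\min}$ as soon as a ball constraint $R-\|\z\|^2\ge0$ is present. The ``complex hierarchy'' of Josz and Molzahn \cite{JM18} uses only Hermitian sums of squares (HSOS), i.e., sums of squared moduli of polynomials in $\z$, and is much cheaper. Wang and Magron \cite{WM22} combined it with correlative and term sparsity and applied it to problems with thousands of variables. Strengthened versions were proposed in \cite{Wang24}.

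Convergence of the complex hierarchy is known under a \emph{sphere} constraint $R-\|\z\|^2=0$ \cite{DP09,JM18}, and more generally when $R-\|\z\|^2$ is an HSOS modulo the equations of the problem \cite{PS14,JM18}. An example of D'Angelo and Putinar shows that a ball is not enough; see \cite[Example 3.1]{JM18}. A sphere can be created with a slack variable, but the hierarchy is often run on the problem as given. No sphere constraint appears in the test problems of \cite{WM22}. Josz and Molzahn \cite[Section 3]{JM18} point out that the hierarchy reached the optimum in all their AC-OPF experiments without one, which the above results do not explain. This raises two questions. What can the limit of the complex hierarchy be? And when does it equal the optimum for AC-OPF?

{\bf Contribution.} We obtain the following answers.
\begin{enumerate}
\item[1)] The limits of the complex hierarchy on feasible CPOPs with rational data and a ball constraint are exactly the left computably enumerable real numbers (Theorem \ref{main1} and Corollary \ref{cor1}). By contrast, the limit of the real hierarchy is always algebraic. No algorithm approximates the limit or decides whether it equals $f_{\min}$. So no algorithmic test can be a necessary and sufficient condition for convergence on a given instance.
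\item[2)] For AC-OPF, we give a rank condition on the admittance matrix, called observability, under which the complex relaxation of order $(2\mu+2)d+1$ is at least as tight as the real relaxation of order $d$. Here $\mu$ is the number of load buses. Under a regularity assumption, observability is also necessary for convergence with all convex quadratic generation costs (Theorem \ref{main2}). For generic admittances, it amounts to the existence of disjoint paths from generators to loads (Proposition \ref{paths}).
\item[3)] Both results carry over to the hierarchy based on term sparsity. Correlative sparsity, which preserves the convergence of the real hierarchy, can destroy that of the complex one (Example \ref{ex5}). We show how to restore it by adding conjugate variables (Corollary \ref{cor2}).
\end{enumerate}

The closest analogue of the first result that we know is Lin's theorem $\mathsf{MIP}^{\mathrm{co}}=\mathsf{coRE}$ \cite{Lin25}, which implies that the limit of the noncommutative moment hierarchy cannot be approximated. Here all variables commute, and the proof is elementary and independent of that theorem. The form of our statement recalls the characterization of entropies in \cite{HM10}. Pairs of counters with a constant sum go back to Lipton \cite{Lip76}, and costs were used in place of zero tests in \cite{CHO19}. Our additional difficulty is that a ball constraint lets moments grow only by a bounded factor per degree, so the costs at our disposal test for zero only approximately. In the second result, the use of Jordan blocks and of pairs of points as obstructions comes from \cite{DP12,PS14}. Clearing conjugates with a unimodular factor is standard on the torus; what is new is that the power balance equations supply such a factor.

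Section \ref{prelim} fixes the notation. Section \ref{limits} characterizes the possible limits, and Section \ref{opfsec} treats AC-OPF. Three networks are worked out in Section \ref{examples}, and Section \ref{cons} concludes.

\section{Notation and preliminaries}\label{prelim}
We write $\N=\{0,1,\ldots\}$, $[n]=\{1,\ldots,n\}$ and $\ii=\sqrt{-1}$. Let $\C_d[\z]$ be the space of polynomials in $\z$ of degree at most $d$. Let $\PP_{s,t}$ be the span of the monomials $\z^{\a}\bar\z^{\b}$ with $|\a|\le s$ and $|\b|\le t$. The symbol $\deg$ denotes the total degree in $(\z,\bar\z)$. Put $g_0\coloneqq1$, and let $d_j$ be the least integer with $g_j\in\PP_{d_j,d_j}$. Every linear functional $L$ on polynomials is assumed to satisfy $L(\bar p)=\overline{L(p)}$.

\subsection{The complex and real hierarchies}
Let $d$ be so large that $f$ and all $g_j$ lie in $\PP_{d,d}$. The complex relaxation of order $d$ is the following semidefinite program over functionals $L$ on $\PP_{d,d}$:
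\begin{equation*}
(\textrm{Q}_d):\quad\rho_d\coloneqq
\begin{cases}
\inf&L(f)\\
\textrm{s.t.}&L(g_j|p|^2)\ge0,\quad p\in\C_{d-d_j}[\z],\ j\in\{0\}\cup[m],\\
&L(1)=1.
\end{cases}
\end{equation*}
The sequence $(\rho_d)$ is nondecreasing, and we set $\rho_\infty\coloneqq\lim_d\rho_d\le f_{\min}$.

In the real relaxation $(\textrm{Q}^{\textrm{r}}_d)$, the functional $L$ is defined on polynomials of degree at most $2d$, and $p$ ranges over all elements of $\C[\z,\bar\z]$ with $\deg p\le d-\lceil\deg g_j/2\rceil$. Its optimum $\rho^{\textrm{r}}_d$ tends to $f_{\min}$ if the constraints include a ball, or an upper bound on each $|z_i|^2$ \cite{Las01,Put93}.

The following standard construction gives upper bounds on $\rho_\infty$. Let $N\coloneqq\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$. For $\xi,v\in\C^n$, let $T=\xi+vN$ be the tuple of commuting matrices $T_i=\xi_i\Id+v_iN$. For $F=\sum F_{\a,\b}\z^\a\bar\z^\b$, put $F[T]\coloneqq\sum F_{\a,\b}(T^\b)^*T^\a$. Suppose that the restriction of $F$ to the line $\z=\xi+\tau v$ equals $F_0+F_1\tau+F_2\bar\tau+F_3|\tau|^2$ modulo $\tau^2$ and $\bar\tau^2$. Then, since $N^2=0$,
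\begin{equation}\label{jet}
F[T]=F_0\Id+F_1N+F_2N^*+F_3N^*N.
\end{equation}

\begin{lemma}\label{jordan}
If $g_j[T]\succeq0$ for all $j\in[m]$, then $\rho_\infty\le\lambda_{\min}(f[T])$.
\end{lemma}
\begin{proof}
For a unit vector $u$, let $L(F)=u^*F[T]u$. Then $L(1)=1$ and $L(g_j|p|^2)=(p(T)u)^*g_j[T](p(T)u)\ge0$ for all $p\in\C[\z]$. So $L$ is feasible at every order.
\end{proof}

\subsection{Sparsity}\label{sparse}
Let $C_1,\ldots,C_p$ be the maximal cliques of a chordal graph on $[n]$. Assume that the variables of each monomial of $f$, and those of each $g_j$, lie in some clique. We attach each constraint to every clique that contains its variables. In the relaxation based on correlative sparsity, $L$ is defined on the monomials of $\PP_{d,d}$ supported in a clique, and on each clique it must be feasible for the order $d$ relaxation of the attached constraints. The optimum is denoted by $\rho^{\textrm{cs}}_d$. Its real counterpart $\rho_d^{\textrm{r,cs}}$ tends to $f_{\min}$ if the constraints include an upper bound on each $|z_i|^2$ \cite{Las06,GNS07}.

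The complex TSSOS and CS-TSSOS hierarchies of \cite{WM22} exploit term sparsity. They impose positive semidefiniteness only on certain principal submatrices, which grow with a sparse order $k$. By \cite[Section 3]{WM22}, their optima satisfy
\begin{equation}\label{ts}
\rho^{\textrm{ts}}_{d,k}\le\rho_d,\qquad\rho^{\textrm{cs-ts}}_{d,k}\le\rho^{\textrm{cs}}_d,
\end{equation}
with equality for large $k$ if the maximal chordal extension is used.

\subsection{Computability}\label{comp}
A real number $\rho$ is \emph{left computably enumerable} (left-c.e.) if some Turing machine enumerates the rationals less than $\rho$. Such numbers need not be computable. For a binary word $w=w_1\cdots w_l$ and a set $W$ of binary words, let
\begin{equation*}
\val(w)\coloneqq\sum_{i=1}^lw_i2^{-i},\qquad\omega(W)\coloneqq\inf\big(\{1\}\cup\{\val(w)\mid w\in W\}\big).
\end{equation*}

A \emph{register machine} is a finite directed graph with an initial and a halting vertex, whose edges carry instructions of the following kinds: increment register $i$, decrement register $i$, test register $i$, print $0$, print $1$. The registers start at zero. A path from the initial to the halting vertex is a \emph{computation} if no register becomes negative and every tested register is zero when it is tested. Register machines simulate Turing machines \cite{Min67}. Hence from a Turing machine enumerating $W$ one can construct a register machine whose computations print exactly the words of $W$: it guesses an index and prints the word enumerated at that index.

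\section{The possible limits of the complex hierarchy}\label{limits}
In this section, we prove the following theorem.

\begin{theorem}\label{main1}
There is an algorithm which, given a Turing machine enumerating a set $W$ of binary words, outputs a CPOP with rational coefficients and a ball constraint such that
\begin{equation*}
f_{\min}=\rho^{\mathrm{r}}_2=0\qquad\textrm{and}\qquad\rho_\infty=-\omega(W).
\end{equation*}
The objective is linear, and the constraints are at most quadratic, in $|z_1|^2,\ldots,|z_n|^2$.
\end{theorem}

We first show that the complex hierarchy computes shortest paths in certain infinite graphs, and then that these graphs can simulate register machines.

\subsection{Priced counter systems}
A \emph{priced counter system} $\A$ with $\nu$ counters has a finite set $\mathcal{S}$ of states, two distinct states $q_0,q_1\in\mathcal{S}$, and finitely many transitions. The transitions act on configurations $(q,\a)\in\mathcal{S}\times\N^\nu$ and are of two types.
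\begin{enumerate}
\item[(i)] A \emph{move} $(q,\b,\g,q')$, with $\b,\g\in\N^\nu$ and $|\b|,|\g|\le1$, leads from $(q,\a+\b)$ to $(q',\a+\g)$ at no cost, for every $\a\in\N^\nu$.
\item[(ii)] A \emph{toll} $e=(q,\la_e,q')$, with $\la_e\in\Q_{>0}^\nu$, leads from $(q,\a)$ to $(q',\a)$ at the cost $\la_e^\a=\prod_i\lambda_{e,i}^{\alpha_i}$.
\end{enumerate}
The cost of a finite run is the sum of the costs of its steps. Let $\dist(q,\a)\in[0,\infty]$ be the infimum of the costs of runs from $(q,\a)$ to $(q_1,\mathbf{0})$, and put
$$\omega(\A)\coloneqq\min\{1,\dist(q_0,\mathbf{0})\}.$$

\begin{proposition}\label{encode}
From $\A$ one can compute a CPOP of the form described in Theorem \ref{main1} with $f_{\min}=\rho_2^{\mathrm{r}}=0$ and $\rho_\infty=-\omega(\A)$.
\end{proposition}
\begin{proof}
Add a toll of constant cost $1$ from $q_0$ to $q_1$. This does not change $\omega(\A)$, and now $\omega(\A)=\dist(q_0,\mathbf{0})$. Let $\mathcal{T}$ be the set of tolls, let $\Lambda\ge1$ be a rational upper bound on all $\lambda_{e,i}$, and let $R=2\nu\Lambda+2|\mathcal{S}|+|\mathcal{T}|$. Take one complex variable for each counter $i$, each state $q$ and each toll $e$. Denote their squared moduli by $x_i$, $s_q$ and $y_e$, respectively. Consider the CPOP
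\begin{equation}\label{hard}
\begin{cases}
\inf&f=s_{q_1}-s_{q_0}\\
\textrm{s.t.}&\textrm{(a)}\quad\x^\g s_{q'}-\x^\b s_q\ge0\quad\textrm{for each move }(q,\b,\g,q'),\\
&\textrm{(b)}\quad s_{q'}+y_e-s_q\ge0\quad\textrm{for each toll }e=(q,\la_e,q'),\\
&\textrm{(c)}\quad(\lambda_{e,i}-x_i)y_e\ge0,\quad e\in\mathcal{T},\ i\in[\nu],\\
&\textrm{(d)}\quad1-y_e\ge0,\quad e\in\mathcal{T},\\
&\textrm{(e)}\quad-s_{q_0}^2\ge0,\\
&\textrm{(f)}\quad R-\sum_ix_i-\sum_qs_q-\sum_ey_e\ge0.
\end{cases}
\end{equation}
Constraint (f) is a ball. The origin is feasible, so $f_{\min}\le0$. If $L$ is feasible for $(\textrm{Q}_2^{\textrm{r}})$, then $L(s_{q_0})^2\le L(s_{q_0}^2)\le0$ and $L(s_{q_1})\ge0$. Hence $f_{\min}=\rho^{\textrm{r}}_2=0$.

\emph{The lower bound on $\rho_\infty$.} Fix a run from $(q_0,\mathbf{0})$ to $(q_1,\mathbf{0})$ of cost $c$. Let $L$ be feasible for $(\textrm{Q}_d)$, where $d\ge|\a|+2$ for every configuration $(q,\a)$ of the run. Each monomial $\x^\a$ is a Hermitian square, so we may multiply the constraints by it. From (c) and (d) we get $L(\x^\a y_e)\le\la_e^\a L(y_e)\le\la_e^\a$. By (a) and (b), each step of the run from $(q,\a)$ to $(q',\a')$ therefore satisfies
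$$L(\x^\a s_q)\le L(\x^{\a'}s_{q'})+(\textrm{cost of the step}).$$
Summing along the run gives $L(f)\ge-c$. Thus $\rho_\infty\ge-\omega(\A)$.

\emph{The upper bound on $\rho_\infty$.} We define one functional $L$ that is feasible at every order. Let $L$ vanish on all monomials in $(\z,\bar\z)$ that are not monomials in $(\x,s,y)$, and on all monomials in $(\x,s,y)$ of degree at least two in $(s,y)$. On the remaining ones, set
\begin{equation*}
L(\x^\a)=\Lambda^{|\a|},\qquad L(\x^\a s_q)=1+\min\{1,\dist(q,\a)\},\qquad L(\x^\a y_e)=\la_e^\a.
\end{equation*}
For $g=1$ and for each constraint $g$, the form $p\mapsto L(g|p|^2)$ is diagonal in the monomial basis. So it suffices to check that $L(Mg)\ge0$ for every monomial $M$ in $(\x,s,y)$. For $g=1$ this is clear.

Let $M=\x^\a$. Prefixing a transition to a run shows that $\dist(q,\a+\b)\le\dist(q',\a+\g)$ for a move, and that $\dist(q,\a)\le\dist(q',\a)+\la_e^\a$ for a toll. These inequalities persist after truncating $\dist$ at $1$, which gives (a) and (b). Constraints (c) and (e) give zero, and (d) gives $\Lambda^{|\a|}-\la_e^\a\ge0$. Constraint (f) gives at least $\Lambda^{|\a|}(R-\nu\Lambda-2|\mathcal{S}|-|\mathcal{T}|)\ge0$.

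Now let $M$ have positive degree in $(s,y)$. Then $L(Ms_q)=L(My_e)=0$, and likewise for all multiples of these monomials. So (a), (b), (c) and (e) give zero, and (d) gives $L(M)\ge0$. We have $L(x_iM)\le2\Lambda L(M)$, because $\lambda_{e,i}\le\Lambda$ and all the numbers $L(\x^\a s_q)$ lie in $[1,2]$. Hence (f) gives at least $(R-2\nu\Lambda)L(M)\ge0$.

Finally $L(1)=1$ and $L(f)=1-(1+\omega(\A))$. Thus $\rho_\infty\le-\omega(\A)$.
\end{proof}

\subsection{Computing with approximate zero tests}
A priced counter system cannot test a counter for zero: changing a counter from $0$ to $1$ disables no transition and changes each cost only by a bounded factor. We therefore store a register value $c$ as a counter value close to $Bc$, for a large unit $B$, and use tolls that test for zero up to a tolerance. Errors accumulate along a run. A budget counter, which is itself maintained only approximately, keeps their total below $B/4$.

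\begin{proposition}\label{simulate}
From a Turing machine enumerating $W$ one can compute a priced counter system $\A$ with $\omega(\A)=\omega(W)$.
\end{proposition}
\begin{proof}
Take a register machine that prints $W$, as in Section \ref{comp}. The system $\A$ has a counter $a_i$ for each register $i$, and six more counters $b,b',h,h',u,\ell$. We describe it as a program. The command $c^+$ (resp.\ $c^-$) adds $1$ to (resp.\ subtracts $1$ from) the counter $c$, and a run cannot continue if a counter would become negative. The command $\mathtt{loop}\{\cdots\}$ repeats its body any number of times, possibly zero. These commands are realized by moves through auxiliary states. The command $\mathtt{check}(c)$ is a toll of cost $2^{10c-h-h'}$. For $(p,p')=(b,b')$ or $(h,h')$, and another counter $c$, define
\begin{equation*}
\mathtt{transfer}(p;c^{\pm}):\quad\mathtt{loop}\{p^-;p'^+;c^\pm\};\ \mathtt{check}(p);\ \mathtt{loop}\{p'^-;p^+\};\ \mathtt{check}(p').
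\end{equation*}
The program starts at $q_0$ with $\mathtt{loop}\{b^+;u^+\};\ \mathtt{loop}\{h^+\}$. It then follows the graph of the register machine. For each instruction it first executes $\mathtt{transfer}(h;u^-)$, and then the corresponding entry of the following table.
\begin{center}
\begin{tabular}{|l|l|}
\hline
increment register $i$&$\mathtt{transfer}(b;a_i^+)$\\
decrement register $i$&$\mathtt{transfer}(b;a_i^-)$\\
test register $i$&$\mathtt{check}(a_i)$\\
print $0$&$\ell^+$\\
print $1$&$\ell^+$, then a toll of cost $2^{-\ell}$\\
\hline
\end{tabular}
\end{center}
From the halting vertex it may pass to $q_1$, where any counter may be decremented freely.

Consider a run from $(q_0,\mathbf{0})$ to $(q_1,\mathbf{0})$. Let $B$ and $H$ be the values of $b$ and $h$ after the two initial loops. From then on, $b+b'=B$ and $h+h'=H$ hold outside loop bodies, until $q_1$ is reached. The run traces a path from the initial to the halting vertex, which has $t$ instructions and prints a word $w$. Its cost is $\val(w)$ plus the cost of its checks.

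\emph{Proof that $\omega(\A)\le\omega(W)$.} Let $w\in W$ be printed by a computation with $t$ instructions. Choose any $H$, let $B=tH$, and in every transfer repeat both loops until the counter about to be checked is zero. Then $u$ drops by $H$ per instruction, and after each instruction $a_i$ is $B$ times register $i$. So the run can be completed. It makes at most $4t$ checks, each of cost $2^{-H}$. Letting $H\to\infty$ gives $\dist(q_0,\mathbf{0})\le\val(w)$.

\emph{Proof that $\omega(\A)\ge\omega(W)$.} Take a run of cost less than $1$. It suffices to show that its path is a computation, since then $w\in W$ and the cost is at least $\val(w)\ge\omega(W)$. We may assume $t\ge1$. Every check costs less than $1$, so every checked counter is less than $H/10$ when it is checked. In particular $H>0$.

When $\mathtt{transfer}(p;c^\pm)$ begins, $p'$ is either still zero or unchanged since its last check, so $p'<H/10$. When its first loop ends, $p<H/10$. Hence the number of repetitions of the first loop lies in $[B-H/5,B]$ if $p=b$, and in $[4H/5,H]$ if $p=h$. The counter $u$ starts at $B$, drops by at least $4H/5$ per instruction, and remains nonnegative. Therefore
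\begin{equation}\label{budget}
tH\le5B/4.
\end{equation}
In particular $B>0$ and $H/10\le B/8$.

After any number of instructions, let $c_i\in\mathbb{Z}$ be the number of increments minus the number of decrements of register $i$ on the path so far. By \eqref{budget},
$$|a_i-Bc_i|\le tH/5\le B/4.$$
Since $a_i\ge0$, we have $c_i\ge-1/4$, and so $c_i\ge0$. When register $i$ is tested, $Bc_i\le H/10+B/4<B$, and so $c_i=0$. Thus the path is a computation.
\end{proof}

Theorem \ref{main1} follows by combining Propositions \ref{encode} and \ref{simulate}.

\subsection{Consequences}
\begin{corollary}\label{cor1}
Consider the class of feasible CPOPs with coefficients in $\Q+\Q\ii$ and a ball constraint. The following hold:
\begin{enumerate}
\item[(i)] A real number equals $\rho_\infty$ for some CPOP of the class if and only if it is left-c.e.
\item[(ii)] No algorithm decides whether $\rho_\infty=f_{\min}$, and no algorithm computes $\rho_\infty$ with an error less than $1/2$.
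\item[(iii)] No computable function assigns to each CPOP an order $d$ such that $\rho_d\ge f_{\min}-1/2$ whenever $\rho_\infty=f_{\min}$.
\end{enumerate}
Statements {\rm(ii)} and {\rm(iii)} remain true under the promise that $f_{\min}=\rho_2^{\mathrm{r}}=0$ and $\rho_\infty\in\{0,-1\}$.
\end{corollary}
\begin{proof}
(i). The ball constraint gives $L(|\z^\a|^2)\le R^{|\a|}$, so each $\rho_d$ is finite. By Tarski's decision procedure, $\rho_d$ can be compared effectively with any rational number. Hence $\rho_\infty=\sup_d\rho_d$ is left-c.e. Conversely, let $\rho$ be left-c.e.\ and choose an integer $c$ with $c-\rho\in[0,1)$. The set $W=\{w\mid\val(w)>c-\rho\}$ can be enumerated, and $\omega(W)=c-\rho$. Apply Theorem \ref{main1} and add $c$ to the objective.

(ii) and (iii). Given a Turing machine, let $W=\{0\}$ if it halts and $W=\emptyset$ otherwise. An enumerator of $W$ is obtained effectively. Theorem \ref{main1} gives $\rho_\infty=0$ in the first case and $\rho_\infty=-1$ in the second. So an algorithm as in (ii) would solve the halting problem. A function as in (iii) would do the same, by comparison of $\rho_d$ with $-1/2$.
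\end{proof}

\begin{remark}
For \eqref{hard}, the term sparsity pattern graphs of \cite{WM22} have no edges between distinct nodes. The TSSOS relaxations then keep only the diagonal entries of the moment and localizing matrices, so they are linear programs. Setting the other moments to zero shows that $\rho^{\textrm{ts}}_{d,k}=\rho_d$ for all $k$. Thus the uncomputable limits already occur at sparse order one, with blocks of size one.
\end{remark}

\begin{remark}
The same limits occur for quadratically constrained quadratic programs. Replace each quartic term $|z_iz_j|^2$ of \eqref{hard} by $|w_{ij}|^2$, and add the equation $w_{ij}=z_iz_j$. Feasible functionals of the two problems correspond by restriction and substitution, up to a change of order, so $\rho_\infty$ is unchanged. It is also unchanged if we add the ball constraint $R+R^2-\|\z\|^2-\|\mathbf{w}\|^2\ge0$. Indeed, after substitution this polynomial is $(1+R+\|\z\|^2)(R-\|\z\|^2)$ plus an HSOS.
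\end{remark}

\section{Convergence for the AC-OPF problem}\label{opfsec}
In this section, we show that the equations of AC-OPF lead to a criterion that can be checked by linear algebra.

\subsection{Observability}
Consider a network with buses $[n]$, voltages $V\in\C^n$, admittance matrix $\mathbf{Y}\in\C^{n\times n}$, injected currents $I\coloneqq\mathbf{Y}V$ and demands $\mathbf{S}_i\in\C$. As in \cite{WM22}, each bus carries at most one generator. We partition the buses into the set $G$ of generator buses, the set $D$ of \emph{load buses} (no generator and $\mathbf{S}_i\ne0$), and the set $Z$ of the remaining buses. Let $r\in G$ be the reference bus. The generator at $i\in G$ produces the power $\mathbf{S}_i+V_i\bar I_i$, whose real part is denoted by $P_i$. The problem is the CPOP
\begin{equation}\label{opf}
\begin{cases}
\inf_{V\in\C^n}&\sum_{i\in G}(\mathbf{c}_{2i}P_i^2+\mathbf{c}_{1i}P_i+\mathbf{c}_{0i})\\
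\textrm{s.t.}&V_i\bar I_i=-\mathbf{S}_i,\quad i\in D\cup Z,\\
&\bar V_r=V_r,\\
&(\boldsymbol{\upsilon}_i^l)^2\le|V_i|^2\le(\boldsymbol{\upsilon}_i^u)^2,\quad i\in[n],\\
&\textrm{further polynomial inequalities},
\end{cases}
\end{equation}
where $\boldsymbol{\upsilon}_i^l>0$. The last line contains $\Re(V_r)\ge0$ and the limits on generation, line flows and angle differences; their form will not matter. We assume that \eqref{opf} is feasible. The cost is called \emph{convex quadratic} if all $\mathbf{c}_{2i}\ge0$. Define
\begin{equation*}
U\coloneqq\{v\in\C^n\mid v_i=0\textrm{ for }i\in D\cup\{r\},\ (\mathbf{Y}v)_i=0\textrm{ for }i\in D\cup Z\}.
\end{equation*}
We call the network \emph{observable} if $U=\{0\}$, borrowing the term from the placement of phasor measurements \cite{BMBA93}. Equivalently, the submatrix of $\mathbf{Y}$ with rows $D\cup Z$ and columns $(G\setminus\{r\})\cup Z$ has full column rank. The next assumption is needed only for the negative half of the theorem.
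\vspace{0.5em}

\noindent{\bf Regularity Assumption.} The principal submatrix $\mathbf{Y}_{ZZ}$ is nonsingular (or $Z=\emptyset$). Moreover, some feasible point satisfies all inequalities in the last two lines of \eqref{opf} strictly, and has $\Re(V_i\bar I_i)\ne0$ for all $i\in G$.

\begin{theorem}\label{main2}
Consider the AC-OPF problem \eqref{opf}. The following hold:
\begin{enumerate}
\item[(i)] If the network is observable, then for every real-valued polynomial objective and every order $d$ of the real hierarchy,
$$\rho^{\mathrm{r}}_d\le\rho_{(2|D|+2)d+1}\le f_{\min}.$$
Hence $\rho_\infty=f_{\min}$, and the complex hierarchy converges in finitely many steps whenever the real one does.
\item[(ii)] If the network is not observable and the Regularity Assumption holds, then there is a convex quadratic cost for which $\rho_\infty<f_{\min}$.
\end{enumerate}
\end{theorem}

By Nie's theorem \cite{Nie14}, the convergence in (i) is finite if linear independence of the active gradients, strict complementarity and second order sufficiency hold at every global minimizer. By \eqref{ts}, both parts of the theorem pass to the TSSOS hierarchy with the maximal chordal extension and a large sparse order. If the equation $\bar V_r=V_r$ is omitted, as in \cite{JM18}, the theorem and its proof remain valid with the condition $v_r=0$ removed from $U$.

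\subsection{Turning real squares into Hermitian squares}
We deduce part (i) from a statement about general CPOPs. Suppose that the constraints of \eqref{cpop} include equations of the following types, where $a_i,b_i,a,b\in\C[\z]$ are linear forms:
\begin{enumerate}
\item[(E1)] $a_i\bar b_i=c_i$ with $c_i\in\C\setminus\{0\}$, for $i\in[\mu]$;
\item[(E2)] any number of equations $a\bar b=0$, each accompanied by a constraint $|a|^2-l\ge0$ with $l>0$;
\item[(E3)] any number of equations $\bar a=b$.
\end{enumerate}
The \emph{observed forms} are the forms $a_i,b_i$ in (E1), the forms $b$ in (E2), and the forms $a,b$ in (E3).

\begin{proposition}\label{real}
Suppose that the observed forms span all linear forms in $\z$. Then every functional feasible for $(\mathrm{Q}_{(2\mu+2)d+1})$ restricts to a functional feasible for $(\mathrm{Q}^{\mathrm{r}}_d)$.
\end{proposition}
\begin{proof}
Put $\kappa=2\mu+1$ and $e=(\kappa+1)d$, and let $L$ be feasible for $(\textrm{Q}_{e+1})$. Let $\mathcal{H}\subseteq\PP_{1,1}$ consist of the polynomials $a_i\bar b_i-c_i$ from (E1), $b$ from (E2), $\bar a-b$ from (E3), and all their conjugates. Set $\JJ_{s,t}=\sum_{h\in\mathcal{H}}h\,\PP_{s-1,t-1}$, with $\JJ_{0,0}=\{0\}$. Then $\overline{\JJ_{s,t}}=\JJ_{t,s}$ and $\JJ_{s,t}\PP_{s',t'}\subseteq\JJ_{s+s',t+t'}$. Replacing one factor at a time, we see that
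\begin{equation}\label{tele}
p_i,p_i'\in\PP_{s,t},\ p_i-p_i'\in\JJ_{s,t}\ (i\in[k])\quad\Longrightarrow\quad\prod_{i=1}^kp_i-\prod_{i=1}^kp_i'\in\JJ_{ks,kt}.
\end{equation}

We first show that $L$ vanishes on $\JJ_{e,e}$. If $h=0$ is one of the equations (E1)--(E3), then $L(h|p|^2)=0$ for $p\in\C_e[\z]$. By polarization, $L$ vanishes on $h\PP_{e,e}$ and on $\bar h\PP_{e,e}$. It remains to treat the forms $b$ in (E2). For $p\in\C_{e-1}[\z]$ we have $|abp|^2\in a\bar b\,\PP_{e,e}$, so
$$0\le L\big((|a|^2-l)|bp|^2\big)=-l\,L(|bp|^2)\le0.$$
The Cauchy--Schwarz inequality now gives $L(bp\bar q)=0$ for all $q\in\C_{e-1}[\z]$, as required.

Next consider the polynomial
$$\theta\coloneqq\prod_{i=1}^\mu\frac{a_ib_i}{|c_i|}\in\C_{2\mu}[\z].$$
Since $|a_ib_i|^2=(a_i\bar b_i)(\bar a_ib_i)$, \eqref{tele} gives $|\theta|^{2k}-1\in\JJ_{2\mu k,2\mu k}$ for all $k$. Moreover, modulo $\JJ_{\kappa,1}$ we have
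\begin{align*}
&\theta\bar a_i\equiv\bar c_i\,\theta/b_i,\quad\theta\bar b_i\equiv c_i\,\theta/a_i&&\textrm{in (E1)},\\
&\theta\bar b\equiv0&&\textrm{in (E2)},\\
&\theta\bar a\equiv\theta b,\quad\theta\bar b\equiv\theta a&&\textrm{in (E3)}.
\end{align*}
All right-hand sides lie in $\C_\kappa[\z]$. As the observed forms span, each $\theta\bar z_i$ is congruent modulo $\JJ_{\kappa,1}$ to an element of $\C_\kappa[\z]$.

Fix $j\in\{0\}\cup[m]$, let $k=d-\lceil\deg g_j/2\rceil$, and let $p\in\C[\z,\bar\z]$ have degree at most $k$. Then $\theta^kp$ is a linear combination of products of $k$ factors taken from $\theta,\theta z_i,\theta\bar z_i\in\PP_{\kappa,1}$. By \eqref{tele}, there is $\tilde p\in\C_{\kappa k}[\z]$ with $\eta\coloneqq\theta^kp-\tilde p\in\JJ_{\kappa k,k}$. Since $|p|^2\in\PP_{2k,2k}$ and $\theta^kp,\tilde p\in\PP_{\kappa k,k}$, we obtain
\begin{equation*}
|p|^2-|\tilde p|^2=(1-|\theta|^{2k})|p|^2+\eta\,\overline{\theta^kp}+\tilde p\,\bar\eta\ \in\ \JJ_{(\kappa+1)k,(\kappa+1)k}.
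\end{equation*}
We have $d_j\le2(d-k)$, and so $(\kappa+1)k+d_j\le e$. Therefore $L(g_j|p|^2)=L(g_j|\tilde p|^2)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
(i). The balance equations at $D$ are of type (E1), those at $Z$ are of type (E2), and the reference equation is of type (E3). The common kernel of the observed forms is $U$. So Proposition \ref{real} applies with $\mu=|D|$. The upper voltage limits ensure that $\rho_d^{\textrm{r}}\to f_{\min}$.

(ii). Let $\xi$ be the point given by the Regularity Assumption, and let $0\ne v\in U$. The equations of \eqref{opf} hold on the whole line $V=\xi+\tau v$, $\tau\in\C$. Indeed, $V_r$ and $V_i,I_i$ $(i\in D)$ are constant on it. For $i\in Z$ we have $\xi_i\ne0$, hence $(\mathbf{Y}\xi)_i=0$, and so $I_i$ vanishes on the line.

There is $s\in G$ with $v_s\neq0$, for otherwise $v$ would be supported on $Z$ and annihilated by $\mathbf{Y}_{ZZ}$. The function $\Re(V_s\bar I_s)$ is nonzero at $\tau=0$ and zero at $\tau=-\xi_s/v_s$. Hence on the line
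$$P_s=P_s(\xi)+\alpha\tau+\bar\alpha\bar\tau+\beta|\tau|^2,\qquad\beta\in\mathbb{R},\quad(\alpha,\beta)\ne(0,0).$$
If $\alpha=0$, we move $\xi$ slightly along the line. This keeps the inequalities strict and makes $\alpha\ne0$. After rescaling $v$, we may assume $\alpha=1$.

For $\varepsilon>0$, take $T=\xi+\varepsilon vN$ and the convex quadratic cost $f=(P_s-P_s(\xi)-\varepsilon)^2$. Clearly $f_{\min}\ge0$. By \eqref{jet}, each equation $h=0$ gives $h[T]=0$, and each inequality $g\ge0$ gives $g[T]=g(\xi)\Id+O(\varepsilon)\succ0$ for small $\varepsilon$. On the line, $f$ equals $\varepsilon^2-2\varepsilon(\tau+\bar\tau)+(2-2\varepsilon\beta)|\tau|^2$ modulo $\tau^2$ and $\bar\tau^2$. Thus
\begin{equation*}
f[T]=\varepsilon^2\begin{bmatrix}1&-2\\-2&3-2\varepsilon\beta\end{bmatrix}.
\end{equation*}
Its determinant is negative for small $\varepsilon$, so $\rho_\infty<0$ by Lemma \ref{jordan}.
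\end{proof}

\subsection{A graph criterion}
Let $\Gamma$ be the graph of the network. A matrix is \emph{supported on} $\Gamma$ if its $(i,j)$ entry vanishes whenever $i\ne j$ are not adjacent; this is the case for $\mathbf{Y}$. A \emph{linkage} is a family of vertex-disjoint paths in $\Gamma$ which avoid $r$ and end in $D$, with one path starting at each bus of $G\setminus\{r\}$. Its existence can be decided by a maximum flow computation.

\begin{proposition}\label{paths}
If there is no linkage, then the network is not observable. If there is a linkage, then it is observable for all $\mathbf{Y}$ outside a proper algebraic subset of the matrices supported on $\Gamma$. The same is true within the symmetric matrices supported on $\Gamma$.
\end{proposition}
\begin{proof}
Suppose that the network is observable. A nonzero term of a nonzero maximal minor gives an injection $\pi:(G\setminus\{r\})\cup Z\to D\cup Z$ with $\mathbf{Y}_{\pi(j),j}\ne0$ for all $j$. No generator bus lies in the image of $\pi$. So the sequences $s,\pi(s),\pi^2(s),\ldots$ for $s\in G\setminus\{r\}$ are disjoint, have no repetitions, and end in $D$. They form a linkage.

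Conversely, take a linkage and stop each path at its first bus in $D$. All interior buses then lie in $Z$. Full rank is a Zariski open condition, so one symmetric example suffices. Let $\mathbf{Y}$ be the adjacency matrix of the union of the paths, with diagonal entries $1$ at the buses off the paths. Every $v\in U$ then vanishes off the paths. On a path $i_0,\ldots,i_k$ we have $v_{i_k}=0$, and rows $i_k,i_{k-1},\ldots,i_1$ give in turn $v_{i_{k-1}}=\cdots=v_{i_0}=0$.
\end{proof}

\subsection{Correlative sparsity}
Let $C_1,\ldots,C_p$ be cliques for \eqref{opf} as in Section \ref{sparse}. Let $U_l\subseteq\C^{C_l}$ be the common kernel of the forms observed through the constraints attached to $C_l$. Choose $\dim U_l$ coordinates $V_i$, $i\in C_l$, whose restrictions to $U_l$ are linearly independent. For each of them, add to $C_l$ a new variable $W_{l,i}$ and the equation $\bar V_i=W_{l,i}$. We call the result the \emph{completed problem}. It has the same optimum as \eqref{opf}.

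\begin{corollary}\label{cor2}
Suppose that at most $\mu$ balance equations of load buses are attached to any clique. Then the bound $\rho^{\mathrm{cs}}_{(2\mu+2)d+1}$ of the completed problem is at least the bound $\rho_d^{\mathrm{r,cs}}$ of \eqref{opf}. Consequently, for the completed problem with the maximal chordal extension, $\lim_d\lim_k\rho_{d,k}^{\textup{cs-ts}}=f_{\min}$.
\end{corollary}
\begin{proof}
The new equations are of type (E3), so the observed forms span in every enlarged clique. Apply Proposition \ref{real} clique by clique and discard the new variables. The last statement follows from Section \ref{sparse}.
\end{proof}

The factor $2\mu+2$ is bounded in terms of the clique size, whatever the size of the network. With a single clique, the corollary says that $n+\dim U$ complex variables always suffice to match the real hierarchy up to a linear change of order.

\section{Illustrative examples}\label{examples}
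\begin{example}[The IEEE 14-bus network]
Here $G=\{1,2,3,6,8\}$, $r=1$, $Z=\{7\}$, and the other buses are load buses. For $v\in U$, rows $11,9,7,5,4$ of $\mathbf{Y}$ give in turn $v_6=0$, $v_7=0$, $v_8=0$, $v_2=0$ and $v_3=0$. So the complex hierarchy for \eqref{opf} converges on this network for all nonzero line admittances, all feasible operating limits and all costs.
\end{example}

The cost in the proof of Theorem \ref{main2}(ii) is not increasing. The next example shows that increasing linear costs can also leave a gap.

\begin{example}[Two generators]\label{ex2}
Let $G=\{1,2\}$ and $r=1$. Take a lossless line of reactance $1$ and a shunt admittance $\ii/2$ at bus $2$, so that $I_1=\ii(V_2-V_1)$ and $I_2=\ii(V_1-V_2/2)$. Let $\mathbf{S}_1=1$ and $\mathbf{S}_2=\ii/2$, and write $P_i+\ii Q_i$ for the generated powers. We minimize $100P_1+200P_2$ subject to the reference constraints and
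\begin{gather*}
|V_1|^2=1,\quad0.81\le|V_2|^2\le1.21,\quad0\le P_1,P_2\le2,\quad-1\le Q_1\le0.03,\\
\tfrac1{800}\le Q_2\le1,\quad\tfrac4{103}\Re(V_2\bar V_1)\le\Im(V_2\bar V_1)\le\Re(V_2\bar V_1).
\end{gather*}
Then $V_1=1$. Writing $V_2=1+w/100$ with $w=x+y\ii$, we find
$$P_1=1-\tfrac y{100},\quad Q_1=-\tfrac x{100},\quad P_2=\tfrac y{100},\quad Q_2=\tfrac{|w|^2}{20000},$$
and the cost is $100+y$. The constraints include
\begin{equation}\label{three}
x\ge-3,\qquad|w|^2\ge25,\qquad103y-4x-400\ge0.
\end{equation}
These force $y>0$. They give $y\ge4$ by the second inequality if $x\le3$, and by the third if $x\ge3$. As $w=3+4\ii$ is feasible, $f_{\min}=104$.

Now let $T$ be given by $V_1=\Id$ and $w=(2+8.97\ii)\Id+10N$. The matrix $(ax+by)[T]$ has eigenvalues $2a+8.97b\pm5\sqrt{a^2+b^2}$ for real $a,b$. The matrix $\zeta\Id+2tN$ has singular values $\sqrt{|\zeta|^2+t^2}\pm t$ for $t>0$. So $x[T]$ has eigenvalues $-3$ and $7$, and $y[T]$ has eigenvalues $3.97$ and $13.97$. The singular values of $w$ lie in $[5.4,15.5]$, and those of $V_2$ lie in $[0.97,1.08]$. The third polynomial in \eqref{three} has least eigenvalue $515.91-5\sqrt{10625}>0$. It follows that all constraints hold at $T$, and Lemma \ref{jordan} gives $\rho_\infty\le103.97<f_{\min}$.
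\end{example}

\begin{example}[A gap caused by correlative sparsity]\label{ex5}
Take the path with buses $1,\ldots,5$, nonzero line admittances, $D=\{1,5\}$, $G=\{2,3,4\}$ and $r=3$. Choose any data for which some feasible point $\xi$ satisfies all inequalities strictly. Rows $1$ and $5$ show that the network is observable, so the dense complex hierarchy converges for every objective. The generation limits lead to the cliques $\{1,2,3\}$, $\{2,3,4\}$ and $\{3,4,5\}$.

Multiply $(\xi_1,\xi_2)$ by $\exp(\pm\ii\phi)$, and independently $(\xi_4,\xi_5)$ by $\exp(\pm\ii\phi)$. This preserves the equations, so for small $\phi>0$ we get four feasible points at which all inequalities are strict. Let $L_0$ be the average of the evaluations at these points. For $i=2,4$, let $t_i$ be the complex affine function of $V_i$ that maps its two values to $\pm1$. The objective $f=(\Im t_2)^2(\Im t_4)^2$ is supported in the middle clique, and $f_{\min}=L_0(f)=0$.

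For a polynomial $F(t,\bar t)$, regarded as a function of two independent variables, put
$$\delta(F)=F(1,-1)+F(-1,1)-F(1,1)-F(-1,-1).$$
Then $\delta(1)=0$ and $\delta((\Im t)^2)=-2$. Define a functional $\Delta$ on the middle clique by setting $V_3=\bar V_3=\xi_3$ and applying $\delta$ in $t_2$ and in $t_4$. It vanishes on polynomials that do not involve both buses $2$ and $4$. So we may define $L=L_0-\varepsilon\Delta$ on the middle clique and $L=L_0$ on the other two.

The only equation attached to the middle clique is $\bar V_3=V_3$, and $L$ vanishes on its multiples. Let $g$ be $1$ or an inequality attached to that clique. Then $L(g|p|^2)$ is a Hermitian form in the values of $p\in\C[V_2,V_3,V_4]$ at the four points. Its $4\times4$ matrix does not depend on $p$, and is positive definite at $\varepsilon=0$. Hence one small $\varepsilon>0$ makes $L$ feasible at all orders, and
$$\rho^{\textrm{cs-ts}}_{d,k}\le\rho_d^{\textrm{cs}}\le L(f)=-4\varepsilon<f_{\min}\qquad\textrm{for all }d,k.$$
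The dense complex hierarchy and the sparse real hierarchy both converge to $f_{\min}$ on this instance.
\end{example}

\section{Conclusions}\label{cons}
We have shown that, with a ball constraint in place of a sphere, the limit of the complex hierarchy can be any real number that is computable from below. For AC-OPF, the power balance at the load buses can take over the role of the sphere. Under a regularity assumption, it does so exactly when the network is observable.

The instances of Section \ref{limits} have no strictly feasible point, and we do not know whether the limit is computable for generic data or for all AC-OPF instances. We also do not know whether the factor $2|D|+2$ in Theorem \ref{main2} can be reduced substantially. As it stands, the theorem accounts for convergence without a slack variable, but not for the very low orders at which convergence is seen in practice.

\end{document}
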